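\documentclass[aps,prb,onecolumn,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\erf}{\operatorname{erf}}

\begin{document}

\title{Total variation distance in the crossover between GUE and Poisson
regularity: a hierarchy of critical lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the sum of an $N\times N$ GUE matrix and a diagonal matrix with
independent, identically distributed entries, near an energy at which
their bounded density is continuous and positive. The transition
parameter $\lambda$ on the unfolded scale obeys $1\ll\lambda^2\ll N$.
Guhr and M\"uller--Groeling inferred a critical length proportional to
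$\lambda$ from the two--point function. We determine the critical lengths
for the complete law of the levels in an interval of length $L$, measured
in total variation. The distance from GUE statistics tends to an explicit
function of $L/\lambda$. A GUE spectrum with Gaussian random density is a
correct description precisely for $L\ll\lambda^{3/2}$. If the unfolding
is corrected, for each realization of the diagonal, by the best
polynomial of fixed degree $m$, the mean distance from GUE statistics is
$(2/\pi)\arctan[(L/L_m)^{m+1}]+o(1)$, with explicit lengths
$L_m\propto\lambda^{2-1/(m+1)}$. An arbitrary unfolding that depends only
on the diagonal can restore GUE statistics if and only if
$L\ll\lambda^2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

The spectra of nuclei, disordered conductors and interacting many--body
systems follow Random Matrix Theory only over a limited range of
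energies. The extent of this range is commonly interpreted as a spreading
width or Thouless energy. The simplest model in which that interpretation
can be examined goes back to Rosenzweig and Porter~\cite{RP}: a matrix
from the Gaussian Unitary Ensemble (GUE) is added to a diagonal matrix
with independent entries. If $\lambda$ is the strength of the admixture
in units of the mean level spacing, the spreading width is
$\Gamma=\pi\lambda^2$.

Guhr and M\"uller--Groeling~\cite{GM} evaluated the two--point function
of this model for large $\lambda$. For level separations $r\ll\lambda^2$
their result reads
\begin{equation}
X_2(r,\lambda)\approx 1+\frac{1}{\pi^2\lambda^2}
 +\frac{e^{-2r^2/\lambda^2}\cos 2\pi r-1}{2\pi^2r^2}\ .
\label{gm}
\end{equation}
Acknowledging a remark of Fyodorov, they concluded that the critical
length for GUE behavior is proportional to $\lambda$, and thus much
shorter than $\Gamma$. Later work~\cite{AJS,FGM,KS} confirmed this and
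extended the formula to all $r$. Frahm, Guhr and
M\"uller--Groeling~\cite{FGM} also pointed to the role of random
fluctuations of the spreading width.

Two questions cannot be answered from the two--point function. The first
is whether {\it every} statistic of $L\ll\lambda$ consecutive levels
agrees with the GUE, and how well the best statistic detects the
difference for $L\sim\lambda$. The second concerns unfolding. It is known
from other ensembles that the apparent range of random matrix behavior
grows when each sample is unfolded separately~\cite{Jackson,JV}. One
would like to know by how much it can grow.

The purpose of this paper is to answer both questions for
$1\ll\lambda^2\ll N$, where $N$ is the matrix dimension, under a mild
condition on the density of the diagonal entries. We compare the complete
laws of the levels in an interval of length $L$ in total variation. The
distance from GUE statistics turns out to be, asymptotically, the distance
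between two centered normal laws with variances $1$ and
$1+L^2/4\lambda^2$. The right hand side of Eq.~(\ref{gm}) is the exact
two--point function of a GUE spectrum with random density, and we prove
that this process describes the model precisely for $L\ll\lambda^{3/2}$
(Theorem~\ref{th1}). These two scales are the first members of a sequence
\begin{equation}
L_m=4\Gamma\left(\frac{(2m)!}{m!\,(m+1)!}\,\pi\Gamma\right)^{-1/(2m+2)},
\qquad L_0=4\lambda,\quad L_1=4\sqrt{\pi}\,\lambda^{3/2},\quad\ldots\ .
\label{Lm}
\end{equation}
For each fixed $m$, $L_m$ is the critical length after the best
polynomial unfolding of degree $m$, and we compute the whole crossover
(Theorem~\ref{th2}). The spreading width is the threshold for arbitrary
unfoldings (Theorem~\ref{th3}). In the last two results the unfolding may
depend on the diagonal matrix, but not on the GUE matrix.

We define the model, review earlier work and develop the method in
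Sec.~\ref{sec2}. The lengths $L_m$ are the subject of Sec.~\ref{sec3},
and the spreading width that of Sec.~\ref{sec4}. We conclude in
Sec.~\ref{sec5}. Each statement is placed at the end of the argument that
proves it.

\section{Model and Outline of Method}
\label{sec2}

We fix the ensemble and the observables in Sec.~\ref{sec2a} and comment
on the literature in Sec.~\ref{sec2b}. An inequality between kernels and
laws is derived in Sec.~\ref{sec2c}. We apply it at fixed diagonal in
Sec.~\ref{sec2d} and treat the randomness of the diagonal in
Sec.~\ref{sec2e}.

\subsection{Ensemble and Observables}
\label{sec2a}

We use the normalization of Ref.~\cite{GM},
\begin{equation}
H=H^{(0)}+\alpha H^{(1)},\qquad H^{(0)}={\rm diag}(h_1,\ldots,h_N).
\end{equation}
The $h_j$ are independent with a fixed density $p$. The Hermitean matrix
$H^{(1)}$ is independent of them, with density proportional to
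$\exp(-{\rm tr}\,H^{(1)2})$. For a fixed energy $E$ we put $D=1/(Np(E))$,
$\lambda=\alpha/D$, $\Gamma=\pi\lambda^2$ and $t=\lambda^2/2$. All limits
are taken under the following assumption.
\begin{quote}
(A) The density $p$ is bounded, and it is continuous and positive at $E$.
As $N\to\infty$, we have $\lambda\to\infty$ and $\lambda^2/N\to0$.
\end{quote}
Since $\lambda$ may grow arbitrarily slowly, this includes the order of
limits of Ref.~\cite{GM}, first $N\to\infty$ and then $\lambda\to\infty$.
Constants $c,C>0$ do not depend on $N$ or $\lambda$.

The mean level density $\varrho$ is the free convolution of $p$ with the
semicircle law of variance $v=N\alpha^2/2$. We need only the following
property~\cite{Biane}:
\begin{equation}
\varrho(e)=\frac{\im z}{\pi v}\quad\text{if }\ \im z>0\ \text{ and }\
e=z+v\int\frac{p(h)\,dh}{z-h}\ \text{ is real}.
\label{biane}
\end{equation}
The eigenvalues $E_j$ of $H$ define the unfolded levels
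$\xi_j=N\int_E^{E_j}\varrho(e)\,de$. We write $\sP$ for their law and
$\sP^h$ for their conditional law given $H^{(0)}$. Throughout, $a=L/2$
and $I_L=[-a,a]$. For two point processes we define
\begin{equation}
d_L(\mathsf Q,\mathsf Q')=\sup_A|\mathsf Q(A)-\mathsf Q'(A)|,
\end{equation}
where $A$ runs over all events determined by the levels in $I_L$.

GUE statistics means the sine process $\sS$ of density one. An
{\it unfolding} is a $C^1$ function $q$ on $I_L$ with $q'>0$. We denote
by $\sS_q$ the law under which the $q(\xi_j)$ form a sine process on
$q(I_L)$. It is determinantal with the first of the kernels
\begin{equation}
S_q(x,y)=\sqrt{q'(x)q'(y)}\,\frac{\sin\pi(q(x)-q(y))}{\pi(q(x)-q(y))},
\qquad
B_q(x,y)=\frac{\sin\pi(q(x)-q(y))}{\pi(x-y)} .
\end{equation}
The second is auxiliary. Additive constants in $q$ are irrelevant and
will be disregarded. For $m=0,1,2,\ldots$ we set
\begin{equation}
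\delta_m(L)=\inf\bigl\{d_L(\sP^h,\sS_q):\ q\text{ is an unfolding, }
q(\xi)-\xi\text{ is a polynomial of degree}\le m\bigr\},
\end{equation}
and we let $\delta_\infty(L)$ be the infimum over all unfoldings. These
quantities are continuous functions of $H^{(0)}$ and, like $d_L$, are
nondecreasing in $L$.

With $\hat f(k)=\int f(x)e^{-2\pi ikx}dx$, let
\begin{equation}
\sigma^2(f)=\int|k|\,|\hat f(k)|^2dk
=\frac1{4\pi^2}\iint\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy .
\end{equation}
This form is invariant under dilations. Under $\sS$ the variance of
$\sum_jf(\xi_j)$ is $\int\min(|k|,1)|\hat f|^2dk$. Under $\sS_q$, for $f$
supported in $I_L$, we therefore have
\begin{equation}
\EE\sum_jf(\xi_j)=\int fq',\qquad
{\rm Var}\sum_jf(\xi_j)\le\int f^2q',\qquad
{\rm Var}\sum_jf(\xi_j)\le16\,\sigma^2(f),
\label{var}
\end{equation}
where the last bound requires $1/2\le q'\le2$.

\subsection{On Earlier Results}
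\label{sec2b}

Exact expressions for the two--point function at fixed $\lambda$ were
given by Pandey~\cite{Pandey} and Guhr~\cite{Guhr}. The latter also
represented the $k$--point function as a $2k$--fold integral. Kunz and
Shapiro~\cite{KS} obtained a large $\lambda$ expansion of $X_2$ that is
uniform in $r$, and Ref.~\cite{FGM} identified the two scales
$\sqrt\Gamma$ and $\Gamma$ in it. The range (A) contains what is now
called the fractal phase~\cite{KKCA}. There, the counting statistics on
the scale $\Gamma$ has been computed with replicas~\cite{VCST,DCHTV}.

On the rigorous side, sine kernel universality of correlation functions
of fixed order, on the scale of the level spacing, is known for very
general $H^{(0)}$~\cite{Joh,LSY,CNV}. Duits and Johansson~\cite{DJ}
analyzed smooth linear statistics on intermediate scales, for
deterministic and for independent initial levels, and found where their
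fluctuations cease to be those of the GUE. A single statistic can bound
$d_L$ only from below, and correlation functions of fixed order do not
control it for $L\to\infty$. To our knowledge, neither the limiting
distances computed here nor the lengths $L_m$ with $m\ge1$ have been
obtained before.

We borrow several ideas. The saddle point analysis starts from the kernel
of Br\'ezin, Hikami and Johansson~\cite{BH,Joh} and uses crossing
contours as in Ref.~\cite{CNV}. Lemma~\ref{lem1} extends to non--Hermitean
kernels a type of bound that is known for free fermion
states~\cite{BMEL}. Section~\ref{sec3a} follows Le Cam's scheme of local
asymptotic normality~\cite{vdV}, combined with Johansson's
correspondence between a perturbation of the potential and a displacement
of the levels~\cite{Joh98}. The cyclic variable of Sec.~\ref{sec4} is
related to that of Aizenman, Goldstein and Lebowitz~\cite{AGL}.

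\subsection{Comparison of Determinantal Processes}
\label{sec2c}

We say that a point process on a bounded interval $I$ has the kernel $K$
if $K$ is of trace class on $L^2(I)$ and
$\EE\prod_j(1+\phi(\xi_j))=\det(1+\phi K)$ for bounded $\phi$. This holds
if its correlation functions are the determinants of a continuous trace
class kernel. We need a bound on total variation in terms of the trace
norm $\|\cdot\|_1$ that does not deteriorate with the number of levels.

First let $K$ be an arbitrary complex $n\times n$ matrix, and let
$c_1,\ldots,c_n$ be fermionic annihilation operators. On the span of the
monomials $A=c^*_{i_k}\cdots c^*_{i_1}c_{j_1}\cdots c_{j_k}$, $k\ge0$,
define a linear functional by
$\langle A\rangle_K=\det[K_{j_ri_s}]_{r,s\le k}$. This is consistent,
because the monomials with ordered indices form a basis and both sides
are antisymmetric in the indices. If $0\le K\le1$, the functional is a
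quasi--free state, and so has norm one with respect to the operator norm.
For vectors $v,w$ the anticommutation relations give
\begin{equation}
\mathcal DA:=\Bigl\{\sum_i\bar w_ic_i,\Bigl[A,\sum_jv_jc_j^*\Bigr]\Bigr\}
=\sum_{r,s}(-1)^{r+s}v_{j_r}\bar w_{i_s}A^{(r,s)},
\end{equation}
where $A^{(r,s)}$ is $A$ with $c_{j_r}$ and $c^*_{i_s}$ removed. The
right hand side reproduces the cofactor formula for a rank one
perturbation of a determinant. Hence
$\langle A\rangle_{K+vw^*}=\langle(1+\mathcal D)A\rangle_K$, and the
definition shows that $\|\mathcal D\|\le4|v||w|$. Let $0\le K_0\le1$, and
apply this successively to the terms of the singular value decomposition
of $K-K_0$. We obtain
\begin{equation}
|\langle A\rangle_K-\langle A\rangle_{K_0}|
\le\bigl(e^{4\|K-K_0\|_1}-1\bigr)\|A\|
\label{fermi}
\end{equation}
for every $A$ in the span.

Now let $K$ and $K_0$ be kernels of point processes on $I$, with
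$0\le K_0\le1$. Divide $I$ into dyadic cells with occupation numbers
$n_1,\ldots,n_k$, and let $\Psi$ be a linear combination of functions
$\prod_iz_i^{n_i}$ with $0<z_i<1$. Compress both kernels to the step
functions of a finer dyadic partition, and let $\hat n_i$ be the sum of
$c^*c$ over the subcells of cell $i$. Then
$\langle\prod_iz_i^{\hat n_i}\rangle_K=\det(1+\phi K)$, with $\phi=z_i-1$
on cell $i$, and $\|\Psi(\hat n)\|\le\sup|\Psi|$. The compressions
converge in trace norm under refinement. By Eq.~(\ref{fermi}), the two
expectations of $\Psi$ therefore differ by at most
$(e^{4\|K-K_0\|_1}-1)\sup|\Psi|$.

By the Stone--Weierstrass theorem such $\Psi$ are dense among the
functions of $(n_1,\ldots,n_k)$ that vanish at infinity. The dyadic
occupation numbers generate all events. The total variation distance is
thus at most $\frac12(e^{4\|K-K_0\|_1}-1)$. It is also at most one, which
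gives the following.

\begin{lemma}\label{lem1}
If two point processes have kernels $K$ and $K_0$, where $0\le K_0\le1$
and $K$ need not be Hermitean, their total variation distance is at most
$4\|K-K_0\|_1$.
\end{lemma}

Trace norms will be estimated by analyticity. Let
$I=[-\ell/2,\ell/2]$, and suppose that $R(x,y)$, $x\in I$, is analytic in
$|y|\le\ell$ and bounded by $M$. The $n$--th term of its Taylor series in
$y$ is a rank one operator of norm at most $2^{-n}M\ell$, so that
\begin{equation}
\|R\|_1\le2M\ell .
\label{tr1}
\end{equation}
Phase factors $e^{\pm i\pi q(x)}$ and $e^{\pm i\pi q(y)}$ do not change
the trace norm. Suppose that $q$ is analytic in $|y|\le r$, where
$r\ge\ell$, and that $|q'/\rho-1|\le1/2$ there for a constant $\rho>0$.
Then $\sqrt{q'(x)q'(y)}/(q(x)-q(y))-1/(x-y)$ is analytic in $y$ and is
$O(1/r)$ on $|y|=r$. The maximum principle and Eq.~(\ref{tr1}) give
\begin{equation}
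\|S_q-B_q\|_1\le C\ell/r .
\label{tr2}
\end{equation}
Similarly, let $\chi$ be real on $I$, and analytic and bounded by
$\kappa\le1$ in $|y|\le\ell$. The same argument, applied to
$(e^{i\pi(\chi(x)-\chi(y))}-1)/(x-y)$, gives
\begin{equation}
\|B_{q+\chi}-B_q\|_1\le C\kappa .
\label{tr3}
\end{equation}

We call a sequence of unfoldings with $a\to\infty$ {\it flat} if $q$ is
analytic in a disc of radius $\gg a$ about the origin and
$q'(a\zeta)\to1$. Unless stated otherwise, convergence in $\zeta$ is
locally uniform in the complex plane. Lemma~\ref{lem1} and
Eqs.~(\ref{tr2}) and (\ref{tr3}) imply
\begin{equation}
d_L(\sS_q,\sS_r)\to0\quad\text{if $q$ and $r$ are flat and }
r(a\zeta)-q(a\zeta)\to0 .
\label{close}
\end{equation}

\subsection{Saddle Point Estimate}
\label{sec2d}

We fix $H^{(0)}$, with distinct entries, and put $\tau=Dt$ and
$x_j=(E_j-E)/\tau$. With a real shift $u$ to be chosen later, the $x_j$
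are the eigenvalues of
\begin{equation}
{\rm diag}(b_1,\ldots,b_N)+u+t^{-1/2}G,\qquad
b_j=\frac{h_j-E}{\tau}-u,\qquad G=\sqrt2\,H^{(1)} .
\label{scaled}
\end{equation}
Define
\begin{equation}
Q(z)=e^{t(z+u)^2/2}\prod_j(z-b_j),\qquad
F(z)=\frac{Q'(z)}{tQ(z)}=z+u+\frac1t\sum_j\frac1{z-b_j}.
\end{equation}
The $x_j$ form a determinantal process~\cite{BH,Joh,CNV}. After one of
the two contour integrals is done by residues and a conjugating factor is
dropped, the kernel reads
\begin{equation}
K(x,y)=\frac t{2\pi i}\int_{-i\infty}^{i\infty}Q(w)e^{-tyw}M_x(w)\,dw,
\qquad M_x(w)=\sum_j\frac{e^{txb_j}}{Q'(b_j)(w-b_j)} .
\label{kernel}
\end{equation}
The integrand is entire in $w$. In this subsection we assume $t\ge1$ and
\begin{equation}
|F(z)-z+i\pi|\le\epsilon\,(1+|z|)\qquad\text{for }\im z\ge1,
\label{reg}
\end{equation}
where $\epsilon$ is below a small absolute constant.

By Rouch\'e's theorem, for complex $|y|\le1/2$ the equation $F(z)=y$ has
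a unique solution $\omega(y)$ in $|z-i\pi|<1$. It is analytic, and
$\omega(y)=y+i\pi+O(\epsilon)$. In the upper half plane put
$\mathcal L_y(z)=t^{-1}\log Q(z)-yz$, and let
$\theta(y)=\mathcal L_y(\omega(y))$, so that $\theta'=-\omega$. For
$\im z\ge1$ we have $F(z)-F(\omega)=(z-\omega)(1+O(\epsilon))$. This
follows from Cauchy's estimate if $|z-\omega|\le1/2$, and directly from
Eq.~(\ref{reg}) otherwise. Integration gives
\begin{equation}
\mathcal L_y(z)-\theta(y)=\tfrac12(z-\omega(y))^2\,(1+O(\epsilon)),
\qquad\im z\ge1 .
\label{quad}
\end{equation}
The function
\begin{equation}
\varphi(x)=\frac1\pi\int_0^x\im\omega(x')\,dx'
\label{phi}
\end{equation}
continues analytically to the disc of radius $1/2$, where
$\varphi'=1+O(\epsilon)$.

Let $K_+$ be the part of the integral (\ref{kernel}) from $0$ to
$i\infty$, and set
\begin{equation}
J(x,y)=K_+(x,y)+\frac1{2\pi i(x-y)} .
\end{equation}
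For real $x\ne y$ we have $K=2\re J$. We now estimate $J$ for real
$|x|\le1/4$ and for $y$ on the circle $|y|=1/2$, where the two saddle
points are well separated.

Deform the path of $K_+$ into the polygon $\mathcal C$ with vertices $0$,
$i$, $\re\omega(y)+i$ and $\re\omega(y)+i\infty$. On it,
\begin{equation}
\re(\mathcal L_y(w)-\theta(y))\le-c\,|w-\omega(y)|^2 .
\label{wbound}
\end{equation}
On the last piece this is Eq.~(\ref{quad}). On the horizontal piece,
Eq.~(\ref{quad}) bounds the left hand side by
$\frac18-\frac12(\pi-\frac32)^2+O(\epsilon)<-1.1$. On the first piece we
have $|w-b_j|\le|i-b_j|$, hence
$\re\mathcal L_y(w)\le\re\mathcal L_y(i)+1$, and the left hand side is
below $-0.1$.

Let $\gamma$ be the positively oriented boundary of the strip
$|\im z|<\im\omega(x)$. By Eq.~(\ref{quad}) and reflection symmetry,
\begin{equation}
|e^{txz}/Q(z)|\le\exp\bigl(-t\re\theta(x)-ct\,(\re z-\re\omega(x))^2\bigr),
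\qquad z\in\gamma .
\label{zbound}
\end{equation}
By the residue theorem, $M_x(w)$ equals
$(2\pi i)^{-1}\int_\gamma e^{txz}Q(z)^{-1}(w-z)^{-1}dz$, plus the term
$e^{txw}/Q(w)$ if $w$ lies inside the strip. Let $w_c$ be the point where
$\mathcal C$ crosses $\gamma$. The extra term contributes
$(e^{t(x-y)w_c}-1)/(2\pi i(x-y))$ to $K_+$, and thus
\begin{equation}
J(x,y)=\frac{e^{t(x-y)w_c}}{2\pi i(x-y)}
+\frac t{(2\pi i)^2}\int_{\mathcal C}dw\int_\gamma dz\,
\frac{Q(w)e^{-tyw}}{Q(z)e^{-txz}}\,\frac1{w-z} .
\end{equation}
Both terms are at most $Ce^{t\re(\theta(y)-\theta(x))}$ in modulus. For
the first, write $(x-y)w_c=\mathcal L_y(w_c)-\mathcal L_x(w_c)$ and use
Eqs.~(\ref{wbound}) and (\ref{zbound}). In the second, the region
$|w-z|\ge1/10$ yields two Gaussian integrals, which compensate the factor
$t$. In the remaining region $z$ lies on the upper line, and
$|w-\omega(y)|+|z-\omega(x)|\ge1/10$ because $|x-y|\ge1/4$. The
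singularity is integrable at a right angle crossing, so this region
contributes a relative amount $O(te^{-ct})$.

Consequently the function
\begin{equation}
R(x,y)=e^{t(\theta(x)-\theta(y))}J(x,y)-\frac1{2\pi i(x-y)}
\end{equation}
is bounded by $C$ on $|y|=1/2$. Its singularity at $y=x$ is removable, so
the bound holds in the whole disc. For real $|x|,|y|\le1/4$ we conclude
that
\begin{equation}
e^{t\re(\theta(x)-\theta(y))}K(x,y)=B_{t\varphi}(x,y)
+2\re\bigl(e^{i\pi t(\varphi(x)-\varphi(y))}R(x,y)\bigr).
\end{equation}
The left hand side is a kernel of the same process. Combining
Eqs.~(\ref{tr1}) and (\ref{tr2}) with Lemma~\ref{lem1}, we obtain the
auxiliary estimate that we need.

\begin{proposition}\label{prop1}
Assume $t\ge1$ and Eq.~(\ref{reg}) with sufficiently small $\epsilon$.
Then $K(x,x)=t\varphi'(x)+O(1)$ for $|x|\le1/4$. For $\ell\le1/2$, the
law of the $x_j$ in $[-\ell/2,\ell/2]$ is within $C\ell$ of
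$\sS_{t\varphi}$ in total variation.
\end{proposition}

\subsection{Fluctuations of the Level Density}
\label{sec2e}

The $b_j$ have the density $tn(b)/N$, where
$n(b)=p(E+\tau(b+u))/p(E)$. Hence
\begin{equation}
F_0(z):=\EE F(z)=z+u+\int\frac{n(b)\,db}{z-b}.
\end{equation}
Since $n\le C$ and $\int n=N/t$, the integral at $z=i\pi$ is
$O(\log(N/t))$ uniformly in $u$. It is continuous in $u$, so we can choose
$u=O(\log(N/t))$ with $\re F_0(i\pi)=0$. Then $\tau u\to0$, and therefore
$n\to1$ pointwise. By dominated convergence, $F_0(i\pi)\to0$ and
$F_0'\to1$ locally uniformly in the upper half plane. Moreover
$|F_0'-1|\le C/\im z$, so $F_0(z)-z$ grows at most logarithmically in
$\im z\ge1$. Thus $F_0$ satisfies Eq.~(\ref{reg}) with $\epsilon\to0$.
Define $\omega_0$ and $\varphi_0$ from $F_0$ as above. By
Eq.~(\ref{biane}), the unfolded energy is $\xi=t\varphi_0(x)$ for
$|x|\le1/2$.

Let $\nu=\sup_{\im z\ge1}|F(z)-F_0(z)|/(1+|z|)$. Independence gives
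$\EE|F-F_0|^2\le C/(t\im z)$. The mean value inequality on discs of
radius $1/2$ then yields
\begin{equation}
\EE\,\nu^2\le C\int_{\im z\ge1/2}\frac{\EE|F-F_0|^2}{(1+|z|)^2}\,d^2z
\le\frac Ct .
\end{equation}
We call a sequence of diagonals {\it typical} if $\sqrt t\,\nu$ stays
bounded. A quantity that tends to zero along every typical sequence tends
to zero in probability. Along such a sequence Eq.~(\ref{reg}) holds with
$\epsilon\to0$, and Proposition~\ref{prop1} gives
\begin{equation}
d_L(\sP^h,\sS_\Phi)\le CL/t\quad\text{for }L\le t/4,\qquad
\Phi(\xi):=t\varphi\bigl(\varphi_0^{-1}(\xi/t)\bigr).
\label{quenched}
\end{equation}

It remains to describe the random function $\Phi$. From
$F(\omega)=F_0(\omega_0)$ we get
$\omega-\omega_0=-(F-F_0)(\omega_0)/F_0'(\omega_0)+O(\nu^2)$. For complex
$|y|\le1/4$ this implies $\Phi'(ty)=1+O(\nu)$ and, more precisely,
\begin{equation}
\Phi'(ty)=1+\frac1t\sum_j\bigl(k(y,b_j)-\EE k(y,b_j)\bigr)+O(\nu^2).
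\label{lin}
\end{equation}
Here $k(\cdot,b)$ is the analytic continuation of
\begin{equation}
-\frac1{\pi\varphi_0'(x)}\,\im\frac1{F_0'(\omega_0(x))\,(\omega_0(x)-b)},
\qquad x=\varphi_0^{-1}(y).
\end{equation}
It is bounded by $C/(1+|b|)$ and converges to $((y-b)^2+\pi^2)^{-1}$. Put
$k_m(b)=\partial_y^mk(0,b)$ and
\begin{equation}
Y_m=\frac1{\sqrt{tV_m}}\sum_j\bigl(k_m(b_j)-\EE k_m(b_j)\bigr),\qquad
V_m=\int\kappa^{2m}e^{-2\pi|\kappa|}\frac{d\kappa}{2\pi}
=\frac{(2m)!}{\pi(2\pi)^{2m+1}} .
\end{equation}
Along typical sequences $Y_m$ is bounded, and Eq.~(\ref{lin}) gives
\begin{equation}
\frac{d^{m+1}}{d\xi^{m+1}}\bigl(\Phi(\xi)-\xi\bigr)\Big|_{\xi=0}
=\sqrt{V_m}\;t^{-m-1/2}\bigl(Y_m+O(t^{-1/2})\bigr).
\label{deriv}
\end{equation}

The covariance of $\sqrt{V_m}Y_m$ and $\sqrt{V_l}Y_l$ is
$\int k_mk_ln-(t/N)\int k_mn\int k_ln$. The second term is
$O((t/N)\log^2(N/t))$. By dominated convergence and Plancherel's formula,
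${\rm Var}\,Y_m\to1$ and ${\rm Cov}(Y_0,Y_1)\to0$. The third absolute
moments of the summands of $Y_m$ add up to $O(1/\lambda)$. Hence $Y_m$
converges in law to a standard normal variable.

For $(Y_0,Y_1)$ we need a finer statement. By the Berry--Esseen theorem
in the plane~\cite{Bentkus}, a sum of independent, identically distributed
centered vectors with unit total covariance gives every convex set its
Gaussian probability, up to a constant times the sum of the third
absolute moments. Cover $[-\log\lambda,\log\lambda]^2$ by disjoint
rectangles of size $\lambda^{-0.6}\times\lambda^{-0.1}$, and compare
$(Y_0,Y_1)$ with the Gaussian vector of the same covariance. The errors
add up to $O(\lambda^{-0.3}\log^2\lambda)$. That Gaussian vector converges
in total variation to a standard one. We can therefore couple $H^{(0)}$
with independent standard normal variables $Z_0,Z_1$ so that $(Y_0,Y_1)$
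and $(Z_0,Z_1)$ lie in the same rectangle with probability tending to
one. In particular,
\begin{equation}
\sqrt\lambda\,|Y_0-Z_0|+|Y_1-Z_1|\to0\quad\text{in probability}.
\label{couple}
\end{equation}

Finally, fix $m$ and $s>0$, and define $L$ by
\begin{equation}
s=2\,(L/L_m)^{m+1}
=\pi\sqrt{m+1}\;\frac{a^{m+1}\sqrt{V_m}}{2^m\,(m+1)!\;t^{m+1/2}} .
\label{s}
\end{equation}
The two expressions agree by Eq.~(\ref{Lm}), and $1\ll a\ll t$. Along a
typical sequence $\Phi$ is flat. The Taylor terms of $\Phi(a\zeta)$ of
degree greater than $m+1$ add up to $O(\nu a^{m+2}t^{-m-1})=O(a/t)$.
The Chebyshev polynomial $T_{m+1}$ has leading coefficient $2^m$. With
Eq.~(\ref{deriv}) we thus find
\begin{equation}
\Phi(a\zeta)=\Phi_m(a\zeta)+Y_m\,\psi_m(\zeta)+o(1),\qquad
\psi_m=\frac{s}{\pi\sqrt{m+1}}\,T_{m+1},
\label{expand}
\end{equation}
where $\Phi_m$ is flat and $\Phi_m(\xi)-\xi$ is a polynomial of degree at
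most $m$.

\section{A Hierarchy of Critical Lengths}
\label{sec3}

According to Eq.~(\ref{expand}), on the scale $L_m$ the levels are
displaced by a smooth function of the size of one level spacing. We
compute in Sec.~\ref{sec3a} how visible such a displacement is. The
result is applied to the ensemble in Sec.~\ref{sec3b} and to individual
diagonals in Sec.~\ref{sec3c}.

\subsection{Distance Between Two Unfoldings}
\label{sec3a}

For a real polynomial $\psi=\sum_k\beta_kT_k$ we put
$\|\psi\|^2=\pi^2\sum_kk\beta_k^2$, so that $\|\psi_m\|=s$. For a real
random variable $W$, let $\Delta(W)$ be the total variation distance
between $Z$ and $Z+W$, where $Z$ is standard normal and independent of
$W$. For real $f\in C_c^\infty(\mathbb R)$ we write
\begin{equation}
X_f=\sum_jf(\xi_j/a)-a\int f .
\end{equation}
The Kac--Akhiezer theorem~\cite{Kac} states that
\begin{equation}
\EE_{\sS}\,e^{X_f}\to e^{\sigma^2(f)/2}\qquad(a\to\infty).
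\label{kac}
\end{equation}
Let $\tilde f$ be the Hilbert transform of $f$, so that $f+i\tilde f$ is
bounded and analytic in the upper half plane. The bilinear form belonging
to $\sigma^2$ is $\sigma(f,g)=(2\pi)^{-1}\int g\tilde f'$.

We first show that a displacement is equivalent to a change of weight.
Let $\mathsf T_f$ be the law with density $e^{X_f}/\EE_{\sS}e^{X_f}$ with
respect to $\sS$. Let $S$ be the projection with the sine kernel, and
write $f_a=f(\cdot/a)$. Taking determinants and inverses on the range of
$S$, we have
\begin{equation}
\EE_{\mathsf T_f}\prod_j(1+\phi(\xi_j))
=\frac{\det S(1+\phi)e^{f_a}S}{\det Se^{f_a}S}=\det(1+\phi K_f),\qquad
K_f=e^{f_a/2}S(Se^{f_a}S)^{-1}Se^{f_a/2}.
\end{equation}
As is known~\cite{Buf}, $K_f$ is the orthogonal projection onto
$e^{f_a/2}\,{\rm Ran}\,S$.

Let $\mathcal H_\pm$ be the Hardy spaces of the two half planes, with
projections $P_\pm$. The orthogonal complement of ${\rm Ran}\,S$ is
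$e^{i\pi\xi}\mathcal H_+\oplus e^{-i\pi\xi}\mathcal H_-$. Multiplication
by $e^{(f_a\pm i\tilde f_a)/2}$ maps $\mathcal H_\pm$ onto itself. Hence
$1-K_f$ projects onto $\mathcal V_++\mathcal V_-$, where
\begin{equation}
\mathcal V_\pm=e^{\pm i\pi q_f}\mathcal H_\pm,\qquad
q_f(\xi)=\xi+\frac1{2\pi}\tilde f(\xi/a).
\end{equation}
Let $\Pi_\pm$ be the orthogonal projections onto $\mathcal V_\pm$. After
rescaling by $a$,
$\|\Pi_-\Pi_+\|_1=\|P_-e^{2\pi ia\zeta}e^{i\tilde f}P_+\|_1$. Write
$e^{i\tilde f}=e^{f+i\tilde f}+\chi$ with $\chi\in C_c^\infty$. The first
term is analytic and does not contribute. The second gives, in Fourier
space, the kernel $\hat\chi(-a-k-k')$ on $k,k'>0$. This kernel is the
restriction of a function that tends to zero in the Schwartz space of the
plane, so $\|\Pi_-\Pi_+\|_1\to0$.

The addition map $U:\mathcal V_+\oplus\mathcal V_-\to L^2$ satisfies
$UU^*=\Pi_++\Pi_-$ and $\|U^*U-1\|_1=2\|\Pi_-\Pi_+\|_1$. By polar
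decomposition, $\Pi_++\Pi_-$ differs by this amount from the projection
$1-K_f$ onto the range of $U$. The kernel of $P_\pm$ is
$\frac12\delta(x-y)\pm\frac{i}{2\pi}{\rm P}\frac{1}{x-y}$, so that
$1-\Pi_+-\Pi_-=B_{q_f}$. Therefore $\|K_f-B_{q_f}\|_1\to0$.

Now let $\psi$ be a nonconstant polynomial, and call
$f\in C_c^\infty(\mathbb R)$ {\it admissible} if $\tilde f-2\pi\psi$ is
constant on $[-1,1]$. For admissible $f$ and real $w$, Lemma~\ref{lem1}
and Eqs.~(\ref{tr2}) and (\ref{tr3}) give
\begin{equation}
d_L(\sS_r,\mathsf T_{wf})\to0\qquad\text{if }\
r(a\zeta)-a\zeta\to w\psi(\zeta).
\label{tilt}
\end{equation}

Next we optimize $f$. Define
$f_\psi(\cos\vartheta)=2\pi\sum_k\beta_k\sin k\vartheta$ for
$0\le\vartheta\le\pi$, and $f_\psi=0$ outside $[-1,1]$. The analytic
function $i(z-\sqrt{z^2-1})^k$, $k\ge1$, has the boundary values
$\sin k\vartheta+i\cos k\vartheta$ on $[-1,1]$ and is purely imaginary on
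the rest of the real axis. Hence $\tilde f_\psi-2\pi\psi$ is constant on
$[-1,1]$, and
\begin{equation}
\sigma^2(f_\psi)=\int f_\psi\psi'=\|\psi\|^2 .
\end{equation}
Since $f_\psi$ is not smooth at $\pm1$, we approximate it from outside
and from inside. Let $j_\eta$ be an even, nonnegative mollifier supported
in $[-\eta,\eta]$. On polynomials of bounded degree, convolution with
$j_\eta$ is invertible and tends to the identity. Solve
$j_\eta*\psi^\eta=\psi$, carry out the above construction for $\psi^\eta$
on $[-1-\eta,1+\eta]$, and convolve the result with $j_\eta$. This
produces admissible functions $f$ with $\sigma(f)\to\|\psi\|$ as
$\eta\to0$. If instead we contract $f_\psi$ slightly and then mollify, we
obtain functions
\begin{equation}
g\in C_c^\infty(-1,1)\quad\text{with}\quad
\frac{1}{\sigma(g)}\int g\psi'\to\|\psi\| .
\label{gopt}
\end{equation}
They are odd if $\psi$ is even.

Let $r$ be random, with $r(a\zeta)-a\zeta\to W\psi(\zeta)$ almost surely.
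By truncation we may assume that $W$ is bounded. By Eq.~(\ref{tilt}) and
dominated convergence, the mixture $\EE\,\sS_r$ may be replaced on $I_L$
by $\EE\,\mathsf T_{Wf}$. Equation~(\ref{kac}) shows that under $\sS$ the
variable $X_f$ converges in law to $\sigma(f)Z$, with all exponential
moments bounded. The distance of $\EE\,\mathsf T_{Wf}$ from $\sS$ on the
whole line therefore tends to
\begin{equation}
\tfrac12\,\EE_Z\Bigl|\EE_W\,e^{W\sigma(f)Z-W^2\sigma^2(f)/2}-1\Bigr|
=\Delta(\sigma(f)W).
\end{equation}
This gives $\limsup d_L(\EE\,\sS_r,\sS)\le\Delta(\|\psi\|W)$.

For the converse, apply Eq.~(\ref{kac}) to linear combinations of $f$ and
$g\in C_c^\infty(-1,1)$. Under $\mathsf T_{wf}$, $X_g$ is asymptotically
normal with mean $w\sigma(f,g)=w\int g\psi'$ and variance $\sigma^2(g)$.
Thus
\begin{equation}
X_g\to\sigma(g)Z+W\int g\psi'\quad\text{in law under }\EE\,\sS_r .
\label{clt}
\end{equation}
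The variable $X_g$ depends only on the levels in $I_L$, and total
variation is lower semicontinuous under convergence in law. With
Eq.~(\ref{gopt}) we get the matching lower bound.

The identity may be replaced by any flat $q$. Indeed, choose the additive
constant so that $q(I_L)=[-a',a']$, and use $q(\xi)$ as the new variable.
Then $a'/a\to1$ and $q^{-1}(a'\zeta)/a\to\zeta$, which reduces the problem
to the case just treated. Constant $\psi$ is covered by
Eq.~(\ref{close}). We have shown the following.

\begin{proposition}\label{prop2}
Let $q$ be flat, $\psi$ a real polynomial and $W$ a real random variable.
Let $r$ be random flat unfoldings with
$r(a\zeta)-q(a\zeta)\to W\psi(\zeta)$ almost surely. Then
$d_L(\EE\,\sS_r,\sS_q)\to\Delta(\|\psi\|W)$.
\end{proposition}

Two cases will occur. For a constant $w$ one has
$\Delta(w)=\erf(|w|/\sqrt8)$. For $W$ centered normal with variance $s^2$
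one has $\Delta(W)=\Theta(s)$, where
\begin{equation}
\Theta(s)=\erf\sqrt{\frac{(1+s^2)\ln(1+s^2)}{2s^2}}
-\erf\sqrt{\frac{\ln(1+s^2)}{2s^2}} .
\label{Theta}
\end{equation}

We also need to exclude unfoldings that are grossly wrong. For $g\ge0$,
Eq.~(\ref{var}) shows that under $\sS_q$ the sum $\sum_jg(\xi_j/a)$ has
mean $\mu=\int g(\xi/a)\,dq(\xi)$ and variance at most $\mu\sup g$.
Suppose that under another law $\mathsf Q$ this sum is $a\int g+o(a)$ in
probability. Unless $\mu/a\to\int g$, Chebyshev's inequality makes
$d_L(\mathsf Q,\sS_q)$ tend to one along a subsequence. Since $q$ is
monotone, we obtain a necessary condition.

\begin{lemma}\label{lem2}
Let $a\to\infty$, and suppose that $X_g/a\to0$ in probability under
$\mathsf Q$ for all $g\in C_c^\infty(-1,1)$. If $q$ are unfoldings with
$\limsup d_L(\mathsf Q,\sS_q)<1$, then $(q(a\zeta)-q(0))/a\to\zeta$
locally uniformly on $(-1,1)$.
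\end{lemma}

\subsection{Ensemble Unfolding}
\label{sec3b}

Let $\mathsf M$ be the law of a sine process with the random density
\begin{equation}
\rho=\Bigl|1+\frac{Z_0}{\pi\lambda}\Bigr| .
\label{rho}
\end{equation}
Its two--point function $\EE[\rho^2-\sin^2(\pi\rho r)/(\pi r)^2]$ is
exactly the right hand side of Eq.~(\ref{gm}). We compare $\sP$ with
$\sS$ and with $\mathsf M$. Fix $s>0$ and let $L$ be given by
Eq.~(\ref{s}), with $m=0$ and $m=1$, respectively.

For $m=0$ we have $\Phi_0(\xi)=\xi$. Put $r(\xi)=\xi+Z_0\psi_0(\xi/a)$.
Here and below, $r$ is replaced by the identity on the event, of
vanishing probability, that it is not an unfolding. By
Eqs.~(\ref{close}), (\ref{quenched}), (\ref{couple}) and (\ref{expand}),
$d_L(\sP^h,\sS_r)\to0$ in probability. Averaging gives
$d_L(\sP,\EE\,\sS_r)\to0$, and Proposition~\ref{prop2} yields
$d_L(\sP,\sS)\to\Theta(s)$.

For $m=1$ we have $\Phi_1(\xi)=\Phi'(0)\xi$. By Eq.~(\ref{deriv}),
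$\Phi'(0)=1+Y_0/(\pi\lambda)+O(\lambda^{-2})$ along typical sequences.
Since $a=O(\lambda^{3/2})$, Eq.~(\ref{couple}) implies
$a(\Phi'(0)-\rho)\to0$ in probability. As before we obtain
$d_L(\sP,\EE\,\sS_r)\to0$, now with $r(\xi)=\rho\xi+Z_1\psi_1(\xi/a)$. At
fixed $Z_0$, Proposition~\ref{prop2} applies with $q(\xi)=\rho\xi$ and
$W=Z_1$. Averaging over $Z_0$, we find
$\limsup d_L(\sP,\mathsf M)\le\Theta(s)$ by convexity.

For the lower bound note that $\psi_1$ is even, so the functions $g$ in
Eq.~(\ref{gopt}) can be taken odd. Then $X_g=\sum_jg(\rho\xi_j/\rho a)$
needs no centering. Equation~(\ref{clt}), applied to the points
$\rho\xi_j$ at fixed $Z_0$, shows that $X_g$ converges in law to
$\sigma(g)Z+Z_1\int g\psi_1'$ under $\sP$ and to $\sigma(g)Z$ under
$\mathsf M$. Hence $\liminf d_L(\sP,\mathsf M)\ge\Theta(s)$.

Both distances are nondecreasing in $L$, and $\Theta$ rises continuously
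from zero to one. Convergence for each $s$ is therefore uniform, and we
arrive at our first main result.

\begin{theorem}\label{th1}
Under assumption (A), uniformly in $L>0$,
\begin{equation}
d_L(\sP,\sS)=\Theta\Bigl(\frac{L}{2\lambda}\Bigr)+o(1),\qquad
d_L(\sP,\mathsf M)=\Theta\Bigl(\frac{L^2}{8\pi\lambda^3}\Bigr)+o(1),
\end{equation}
with $\Theta$ as in Eq.~(\ref{Theta}). In particular, the first distance
tends to zero if and only if $L/\lambda\to0$, and the second if and only
if $L/\lambda^{3/2}\to0$.
\end{theorem}

\subsection{Polynomial Unfolding}
\label{sec3c}

Fix $m\ge0$ and $s>0$, and let $L$ be given by Eq.~(\ref{s}). Consider a
typical sequence of diagonals. Passing to a subsequence, we may assume
$Y_m\to y$. By Eq.~(\ref{quenched}) we may replace $\sP^h$ by
$\sS_\Phi$. The choice $q=\Phi_m$, together with Eq.~(\ref{expand}) and
Proposition~\ref{prop2}, shows that
$\limsup\delta_m(L)\le\erf(s|y|/\sqrt8)$.

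No other polynomial does better. Let $q$ be competitors along a
subsequence, with $\limsup d_L(\sS_\Phi,\sS_q)<1$. By Eq.~(\ref{var}),
Lemma~\ref{lem2} applies to $\mathsf Q=\sS_\Phi$. Polynomials of bounded
degree that converge on an interval converge in the whole plane, so $q$
is flat. Put $\chi(\zeta)=q(a\zeta)-\Phi_m(a\zeta)$, a polynomial of
degree at most $m$. For $g\in C_c^\infty(-1,1)$, the means of $X_g$ under
$\sS_q$ and $\sS_\Phi$ differ by $\int g\chi'+O(1)$, while both variances
are bounded by Eq.~(\ref{var}). Chebyshev's inequality forces
$\int g\chi'$ to stay bounded for each $g$. Hence the coefficients of
$\chi'$ are bounded, and along a further subsequence
$\chi\to\chi_\infty$ up to constants. Proposition~\ref{prop2} now gives
\begin{equation}
d_L(\sS_\Phi,\sS_q)\to\erf\frac{\|y\psi_m-\chi_\infty\|}{\sqrt8},\qquad
\|y\psi_m-\chi_\infty\|^2=s^2y^2+\|\chi_\infty\|^2\ge s^2y^2 .
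\end{equation}

It follows that $\delta_m(L)-\erf(s|Y_m|/\sqrt8)\to0$ in probability. For
independent standard normal variables $Z,Z'$ and $x>0$ one has
$\EE\erf(x|Z|/\sqrt2)={\rm Prob}(|Z'|\le x|Z|)=(2/\pi)\arctan x$.
Uniformity in $L$ follows from monotonicity as before. This proves the
second main result.

\begin{theorem}\label{th2}
Assume (A), fix $m\ge0$, and let $L_m$ be given by Eq.~(\ref{Lm}). For
each $x>0$, $\delta_m(xL_m)$ converges in law to
$\erf(x^{m+1}|Z|/\sqrt2)$, with $Z$ standard normal. Uniformly in $L>0$,
\begin{equation}
\EE\,\delta_m(L)=\frac2\pi\arctan\Bigl[\Bigl(\frac L{L_m}\Bigr)^{m+1}\Bigr]
+o(1).
\end{equation}
\end{theorem}

\section{Spreading Width}
\label{sec4}

The exponents of the lengths $L_m$ increase to that of $\Gamma=2\pi t$.
By Eq.~(\ref{quenched}), $\delta_\infty(L)\to0$ in probability if
$L/\Gamma\to0$. We now show that no unfolding reaches further. The reason
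is that, on the scale $\Gamma$, the spectrum at fixed $H^{(0)}$ retains
information on its position modulo one level spacing.

Fix $\ell>0$ and a typical sequence of diagonals. Shifting the matrix
(\ref{scaled}) by $-x_0$ replaces $F(z)$ by $F(z+x_0)-x_0$, which obeys
Eq.~(\ref{reg}) with $\epsilon(1+|x_0|)$ in place of $\epsilon$. The same
holds for $F_0$. By Proposition~\ref{prop1} and Eq.~(\ref{biane}), both
$K(x,x)$ and $d\xi/dx$ equal $t(1+o(1))$ uniformly in $|x|\le\ell$. For
$L\ge3\ell t$ this range of $x$ lies within $I_L$. The class of all
unfoldings is invariant under smooth changes of variable. To bound
$\delta_\infty(L)$ from below we may therefore use the levels $tx_j$ in
$[-a,a]$, where now $a=\ell t$.

Let $g$ be smooth with $g'\in C_c^\infty(-1,1)$. Regard
$X=\sum_jg(x_j/\ell)$ as a function of $G$, which is a standard Gaussian
vector in the Hilbert--Schmidt norm. First and second order perturbation
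theory give
\begin{equation}
|\nabla X|^2=\frac1{t\ell^2}\sum_jg'(x_j/\ell)^2,\qquad
\|\nabla^2X\|\le\frac{\sup|g''|}{t\ell^2},
\end{equation}
since the eigenvalues of the Hessian are, up to the factor
$1/(t\ell^2)$, divided differences of $g'$. The Gaussian Poincar\'e
inequality yields
\begin{equation}
{\rm Var}\,X\le\EE|\nabla X|^2=\frac1\ell\int g'^2+o(1).
\label{poinc}
\end{equation}
This verifies the hypothesis of Lemma~\ref{lem2}. Applied to $g'^2$ in
place of $g$, it also shows that $\EE|\nabla X|^4$ is bounded.

By Chatterjee's second order Poincar\'e inequality (Theorem~2.2 of
Ref.~\cite{Chat}), the total variation distance of $X$ from the normal
law with the same mean and variance is at most
$2\sqrt5\,(\EE|\nabla X|^4\,\EE\|\nabla^2X\|^4)^{1/4}/{\rm Var}\,X$. In
our case this is $O(1/(t\,{\rm Var}\,X))$. Every limit law of $X-\EE X$ is
thus normal, possibly degenerate, with variance at most
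$\ell^{-1}\int g'^2$.

Now fix a nondecreasing $g$ with $g=0$ on $(-\infty,-1/2]$ and $g=1$ on
$[1/2,\infty)$. Then $X$ modulo one is determined by the levels in
$[-a,a]$. Under $\sP^h$ its limit laws are normal laws wrapped around the
circle.

We claim that it is asymptotically uniform under $\sS_q$, for any
unfoldings $q$ whose distance from $\sP^h$ stays away from one. Put
$g_q=g(q^{-1}(\cdot)/a)$, extended by zero and one. Under $\sS_q$ our
variable is $\sum_jg_q(\eta_j)$ modulo one, where the $\eta_j$ form a sine
process and integer terms are omitted. By Lemma~\ref{lem2},
$\sup_\eta|g_q(\eta+1)-g_q(\eta)|\to0$. A translation of the sine process
by $w\in[0,1]$ changes the variable by
\begin{equation}
\sum_j\bigl(g_q(\eta_j+w)-g_q(\eta_j)\bigr).
\end{equation}
This sum has mean $w$. Since $g_q$ is monotone, its variance is at most
$w\sup_\eta|g_q(\eta+1)-g_q(\eta)|$, which tends to zero. The sine process
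is translation invariant. Hence every limit law is invariant under
rotations of the circle, which proves the claim.

Consequently $\liminf\delta_\infty(L)$ is at least the smallest distance
between the uniform law and a wrapped normal law of variance at most
$\ell^{-1}\int g'^2$. The first Fourier coefficient shows that this
distance is at least $\frac12\exp(-2\pi^2\ell^{-1}\int g'^2)>0$. It tends
to one as $\ell\to\infty$. Since $\ell$ was arbitrary, we reach the last
result.

\begin{theorem}\label{th3}
Under assumption (A), $\EE\,\delta_\infty(L)\to0$ if and only if
$L/\Gamma\to0$. If $L/\Gamma\to\infty$, then $\EE\,\delta_\infty(L)\to1$.
\end{theorem}

\section{Summary and Discussion}
\label{sec5}

We have identified the scales of the crossover from Poisson to GUE
statistics, for $1\ll\lambda^2\ll N$, at the level of the complete law of
the spectrum. The length of order $\lambda$ found in Ref.~\cite{GM} is
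critical for all observables at once. On shorter intervals no event
distinguishes the model from the GUE. On intervals of that order the
distance is $\Theta(L/2\lambda)$. The proof also exhibits an
asymptotically optimal observable: the number of levels, weighted with a
smoothed semicircle over the interval. The approximation (\ref{gm})
belongs to a point process that is accurate up to the larger scale
$\lambda^{3/2}$, and no further.

Theorems~\ref{th2} and~\ref{th3} connect the two scales $\sqrt\Gamma$ and
$\Gamma$ discussed in Refs.~\cite{GM,FGM}. Each additional degree of the
unfolding polynomial removes one mode of the density fluctuations. The
critical length then moves through the sequence
$\lambda,\lambda^{3/2},\lambda^{5/3},\ldots$, and the spreading width is
the limit of what any unfolding based on $H^{(0)}$ can achieve. In this
model, a Thouless energy defined by the range of GUE statistics thus
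depends on the unfolding even in its exponent.

Several problems remain open. We have not computed the limit of
$\delta_\infty(L)$ at fixed $L/\Gamma$, nor rates of convergence in
Theorems~\ref{th1} and~\ref{th2}, and the degree $m$ was kept fixed. The
proofs use the determinantal structure and do not cover the orthogonal
and symplectic ensembles.

\end{document}
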